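# POLYNOMIAL-TIME METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH BLOCK $H_+$-MATRICES OF BOUNDED BLOCK SIZE IN THE 1- AND ∞-NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Zhang [Numerical Linear Algebra with Applications, 2013, 20, 425–439] introduced modulus-based synchronous multisplitting methods for linear complementarity problems, and Zhang, Zhang and Zuo [Journal of Applied Analysis and Computation, 2020, 10, 1267–1281] considered multi-parameter versions for block $H$-matrices. The iteration bounds given by such theories grow like $1/(1-\mu)$, where $\mu$ is the spectral radius of a comparison matrix, and can be exponential in the length of the data. We prove that the problem can be solved exactly in polynomial time for block $H_+$-matrices of bounded block size in the 1-norm, the ∞-norm, or given polyhedral norms with a bounded number of facets. Here block $H_+$ means that the diagonal blocks are $P$-matrices and that the block comparison condition holds uniformly over their principal submatrices. The number of blocks, the sparsity pattern and the gap $1-\mu$ are arbitrary, and no symmetry is assumed. The result follows from a fixed-point algorithm for arbitrary block contractions with a known comparison matrix and ∞-norm blocks of bounded size. Removing the bound on the block size would give a polynomial algorithm for simple stochastic games.

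**Keywords** Linear complementarity problem, block $H_+$-matrix, comparison matrix, modulus-based method, contraction, polynomial time.

**MSC(2010)** 90C33, 65H10, 65F10, 68Q25.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

It includes quadratic programs, discrete free boundary problems and several kinds of games; see [7].

Bai [2] derived the modulus-based splitting methods from a fixed-point form of (1.1). Bai and Zhang [3] gave synchronous multisplitting versions for $H_+$-matrices, and Zhang and Li [22] let each processor have its own parameters. Li et al. [14] passed to block $H$-matrices, a class studied earlier by Robert [18]. Zhang, Zhang and Zuo [23] combined blocks, multiple parameters and global relaxation, with the aim of choosing parameters that reduce the computing time.

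These analyses bound the error by powers of a nonnegative matrix. If its spectral radius is $\mu<1$, they guarantee a fixed reduction of the error after about $1/(1-\mu)$ steps. Since $1-\mu$ can be exponentially small, they do not tell whether the block $H$-property makes (1.1) tractable.

For point $H_+$-matrices, Pang and Chandrasekaran [17] gave a polynomial algorithm. For Euclidean block norms one can use the ellipsoid method for contractions [12], and Daskalakis et al. [8] recently treated $\ell_p$-contractions with even $p$. The other two classical norms are harder. For ∞-norm contractions, the method of Shellman and Sikorski [21] is polynomial only when the total dimension is fixed. The method of Chen et al. [5] uses polynomially many evaluations but is not known to run in polynomial time. The bounds for interior-point methods depend on the handicap of $A$; see E.-Nagy and Végh [9]. To our knowledge, no polynomial bound was available even for ∞-norm blocks of order two.

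In this paper, we prove such a bound for every fixed block size, for block $H_+$-matrices in the sense of Definition 2.5. The norms may be the 1-norm, the ∞-norm, or given polyhedral norms with a bounded number of facets.

The comparison matrix, which in [14, 23] is a tool of the proof, becomes part of the algorithm. We use it to build a growing family of boxes around the current iterate, and we follow the fixed point of the iteration clipped to these boxes. Until the residual has dropped by a definite amount, every block has a component on a face of its box, and such components can be tracked with few changes. We can therefore remove one unknown from every block at once. The depth of the resulting recursion is the block size rather than $n$.

Section 2 contains definitions and lemmas, and Section 3 describes the method. Section 4 proves the complexity bounds and applies them to complementarity problems, modulus-based iterations and stochastic games.

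## 2. Notations and Lemmas

Vectors are partitioned into $p$ blocks $x_i\in R^{n_i}$, and each $R^{n_i}$ carries a norm $\|\cdot\|_i$. The *block absolute value* of $x$ is $[x]=(\|x_1\|_1,\dots,\|x_p\|_p)^T$, where the subscripts label the blocks. Matrix blocks carry the induced norms. We write $e=(1,\dots,1)^T\in R^p$ and $t_+=\max\{t,0\}$, and $\rho(\cdot)$ is the spectral radius. A *$P$-matrix* is a matrix whose principal minors are all positive.

**Definition 2.1** ([16, Section 13.1]). Let $J\in R^{p\times p}$ satisfy $J\ge0$ and $\rho(J)<1$. A map $F:R^n\to R^n$ is a *$J$-contraction* if

$$[F(x)-F(y)]\le J[x-y]\quad\text{for all }x,y. \tag{2.1}$$

These are the $P$-contractions of [16]. With $J$ we associate

$$G=(I-J)^{-1}\ge I+J,\qquad \pi=G^Te,\qquad \Gamma=\lceil e^TGe\rceil .$$

Then

$$\pi^T(I-J)=e^T,\qquad \pi\ge e,\qquad p\le e^T\pi\le\Gamma,\qquad 1+\|J\|_\infty\le\|G\|_\infty\le\Gamma. \tag{2.2}$$

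Since $G\ge0$, we also have

$$u\le Ju+c\quad\Longrightarrow\quad u\le Gc. \tag{2.3}$$

**Lemma 2.2.** *A $J$-contraction $F$ has a unique fixed point $x_*$. The weighted residual $\psi(x)=\pi^T[F(x)-x]$ satisfies*

$$e^T[x-x_*]\le\psi(x),\qquad |\psi(x)-\psi(y)|\le\Gamma^2\max_i\,[x-y]_i .$$

**Proof.** The vector $v=Ge>0$ satisfies $Jv=v-e$. Hence $F$ is a contraction in the norm $\max_i[x]_i/v_i$. The first estimate follows from $[x-x_*]\le[F(x)-x]+J[x-x_*]$ and (2.3). The second follows from $|\psi(x)-\psi(y)|\le\pi^T(I+J)[x-y]$ and (2.2). □

**Lemma 2.3** ([7]). *LCP$(q,A)$ has exactly one solution for every $q$ if and only if $A$ is a $P$-matrix.*

**Lemma 2.4** ([4]). *A linear complementarity problem with a nonsingular $M$-matrix of order $p$ has a unique solution, which can be found by solving at most $p$ linear systems with principal submatrices.*

Suppose that $A_{ii}$ is a $P$-matrix. For $K\subseteq\{1,\dots,n_i\}$, let $A_{ii}^K$ be the matrix of order $n_i$ that equals $((A_{ii})_{KK})^{-1}$ on $K\times K$ and is zero elsewhere.

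**Definition 2.5.** The matrix $A$ is a *block $H_+$-matrix* if its diagonal blocks are $P$-matrices and $\rho(J_A)<1$, where

$$(J_A)_{ii}=0,\qquad (J_A)_{ij}=\max_K\|A_{ii}^KA_{ij}\|\quad(i\ne j).$$

For blocks of order one this is the usual $H_+$-property. The block diagonal scalings $P,Q$ of [23] are included by using the norms $\|Q_i^{-1}x_i\|$. If only the full set $K$ is admitted, $J_A$ becomes $I-\langle\langle PAQ\rangle\rangle$, the matrix that defines block $H$-matrices of type (II) there. The next example explains why the other sets $K$ are needed.

**Example 2.6.** Let

$$A_{11}=A_{22}=\begin{pmatrix}1&5\\-5&1\end{pmatrix},\qquad A_{12}=A_{21}=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad q=(-1,5,-1,5)^T.$$

The diagonal blocks are positive definite and $\|A_{11}^{-1}\|_\infty\|A_{12}\|_\infty=6/13$. Thus $A$ is a block $H$-matrix of both types in the sense of [23]. Nevertheless, both $(1,0,0,0)^T$ and $(0,0,1,0)^T$ solve (1.1).

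On the other hand, suppose that the diagonal blocks are $P$-matrices with $\|A_{ii}^K\|\le\|A_{ii}^{-1}\|$ for all $K$. Then the type (I) condition with $P=Q=I$ implies Definition 2.5. In the ∞-norm this applies to positive multiples of $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$, although no matrix with such a diagonal block is a point $H$-matrix.

**Lemma 2.7.** *Let $A$ be a block $H_+$-matrix. Put $s_i(z)=q_i+\sum_{j\ne i}A_{ij}z_j$, and let $T_i(z)$ solve LCP$(s_i(z),A_{ii})$. Then the block Jacobi map $T$ is a $J_A$-contraction whose fixed points are the solutions of (1.1). In particular, $A$ is a $P$-matrix.*

**Proof.** The solution of LCP$(s,A_{ii})$ equals $-A_{ii}^Ks$ on the polyhedral cone

$$\mathcal K_i^K=\{s:\ -A_{ii}^Ks\ge0,\ \ s-A_{ii}A_{ii}^Ks\ge0\}. \tag{2.4}$$

These cones cover $R^{n_i}$ by Lemma 2.3. Divide the segment from $z$ to $z'$ into finitely many pieces, on each of which $s_i$ stays in one cone. Adding the increments gives

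$$\|T_i(z)-T_i(z')\|_i\le\sum_j(J_A)_{ij}\|z_j-z'_j\|_j .$$

The equation $z=T(z)$ is (1.1) written by blocks. The last assertion follows from Lemmas 2.2 and 2.3. □

**Definition 2.8.** The block norms are *polyhedral of width $w$* if $\|x_i\|_i=\|C_ix_i\|_\infty$, where each $C_i$ is a rational matrix of full column rank and $w$ is the largest number of rows. We put $C=\mathrm{diag}(C_1,\dots,C_p)$.

For blocks of order at most $d$, the ∞-norm has width at most $d$ and the 1-norm has width at most $2^{d-1}$. A rational scaling $Q$ does not change the width. The next lemma is McShane's extension formula [15].

**Lemma 2.9.** *Let $T$ be a $J$-contraction for polyhedral norms. Define*

$$F_{ia}(\xi)=\inf_{z\in R^n}\Big\{(C_iT_i(z))_a+\sum_jJ_{ij}\|\xi_j-C_jz_j\|_\infty\Big\}. \tag{2.5}$$

*Then $F$ is a $J$-contraction for the ∞-norm on each block, and $F(Cz)=CT(z)$ for all $z$.*

**Proof.** Fix $z'$. By (2.1) and the triangle inequality, the expression in braces is at least

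$$(C_iT_i(z'))_a-\sum_jJ_{ij}\|\xi_j-C_jz'_j\|_\infty .$$

So the infimum is finite, and for $\xi=Cz'$ it is attained at $z=z'$. For each $z$, the expression changes by at most $\sum_jJ_{ij}\|\xi_j-\xi'_j\|_\infty$ when $\xi$ is replaced by $\xi'$. The same is then true of the infimum. □

## 3. CSBP methods

We now describe the clipped synchronous block pinning (CSBP) method. Let $F$ be a $J$-contraction whose blocks all have order $w$ and carry the ∞-norm. Shorter blocks can be padded with components on which $F$ is zero. Components are indexed by pairs $(i,a)$ with $1\le i\le p$ and $1\le a\le w$.

Fix an iterate $x$ and a vector $r\ge[F(x)-x]$, and put

$$\sigma=\pi^Tr>0,\qquad \lambda=\frac{\sigma}{2p}.$$

For a *level* $\tau\in[\lambda,\sigma]$, define $g(\tau),h(\tau)\in R^p$ by

$$g=r+Jh,\qquad h_i=(g_i-\tau/\pi_i)_+,\quad i=1,\dots,p. \tag{3.1}$$

This is a linear complementarity problem for $h$ with the $M$-matrix $I-J$, so Lemma 2.4 applies. Let $\Pi_\tau$ be the componentwise projection onto the box $\{y:[y-x]\le h(\tau)\}$. The map $\Pi_\tau F$ is a $J$-contraction. We denote its fixed point by $y(\tau)$, so that

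$$y(\tau)=\Pi_\tau F(y(\tau)). \tag{3.2}$$

A *pin* is a triple $(i,a,s)$ with $s=\pm1$. It names one face of the box of block $i$. Its *deficit* at a point $y$ is

$$\delta_{ias}(\tau,y)=\pi_i\big(g_i(\tau)-s\,(F_{ia}(y)-x_{ia})\big). \tag{3.3}$$

A *selection* $S$ consists of one pin $(i,a_i,s_i)$ in every block. Let $y^S(\tau)$ solve

$$y_{ia_i}=x_{ia_i}+s_ih_i(\tau),\qquad y_{ia}=(\Pi_\tau F(y))_{ia}\quad(a\ne a_i),\qquad i=1,\dots,p. \tag{3.4}$$

After the pinned values are substituted, (3.4) is the fixed-point equation of a $J$-contraction with blocks of order $w-1$. Finally, put

$$\Delta^S(\tau)=\max_i\,\delta_{ia_is_i}(\tau,y^S(\tau)).$$

**Method 3.1** (The CSBP method with tolerance $\varepsilon$)**.**

If $w=0$, return the empty vector. Otherwise put $\eta=\varepsilon/(128\Gamma^3)$ and $x=0$. Every evaluation of $F$ made directly by this call has error at most $\eta$ in each component.

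A *trial at $\tau$* consists of the following operations. Compute $h(\tau)$. Solve (3.4) by a recursive call with tolerance $\eta/2$. Round all components to the nearest multiple of $\eta$, and call the result $\tilde y$. Let $\tilde\Delta$ be the largest computed deficit at $(\tau,\tilde y)$ among the pins of $S$.

1. Evaluate $F(x)$, and choose $r$, with entries that are multiples of $\eta$, such that
$$[F(x)-x]\le r\le[F(x)-x]+3\eta e.$$
If $\sigma=\pi^Tr\le\varepsilon$, return $x$. Otherwise put $\lambda=\sigma/(2p)$, $\tau_0=\sigma$ and $\tilde y=x$.
2. Form $S$ by choosing in each block a pin with the least computed deficit at $(\tau_0,\tilde y)$. If one of the chosen deficits exceeds $\lambda/4$, put $x=\tilde y$ and go to 1.
3. Make a trial at $\lambda$. If $\tilde\Delta\le3\lambda/4$, put $x=\tilde y$ and go to 1.
4. Bisect $[\lambda,\tau_0]$, making a trial at each midpoint. The midpoint replaces the left endpoint if $\tilde\Delta>3\lambda/4$, and the right endpoint if $\tilde\Delta<\lambda/2$. As soon as neither happens, let $\tau_0$ be that midpoint, keep its $\tilde y$, and go to 2.

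**Remark 3.1.** Equation (3.2) can be written as $y_{ia}=x_{ia}+\omega_{ia}(F_{ia}(y)-x_{ia})$ with $0\le\omega_{ia}\le1$. It is thus an implicit relaxation step whose parameters are determined by the comparison problem (3.1). One evaluation of $F$ is one synchronous step, in which each processor computes its own block.

**Remark 3.2.** Recursion on coordinates is the idea of [21], where one coordinate of the whole vector is fixed at each level. Problem (3.1) is a weighted form of the divisible sandpile [13], and lowering a common bound on the excess recalls the scaling method of [1]. The new ingredients are the monotonicity (4.3) and the identity (4.4) below, which allow $p$ coordinates to be fixed at each level.

## 4. Convergence analysis

We first recall three earlier results for comparison. They are not used in the proofs. In 1985, Pang and Chandrasekaran treated blocks of order one.

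**Theorem 4.1** ([17]). *If $A$ is a point $H_+$-matrix, then LCP$(q,A)$ can be solved with $O(n^3)$ arithmetic operations.*

In 1999, Huang, Khachiyan and Sikorski studied Euclidean contractions.

**Theorem 4.2** ([12]). *Let $F$ map the Euclidean unit ball of $R^n$ into itself with Lipschitz constant $\mu<1$. An ellipsoid method finds the fixed point within $\varepsilon$ with work polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/(1-\mu))$.*

In 2003, Shellman and Sikorski obtained the following bound for the ∞-norm.

**Theorem 4.3** ([21]). *Let $F:[0,1]^n\to[0,1]^n$ be nonexpansive in the ∞-norm. For fixed $n$, a point with $\|F(x)-x\|_\infty\le\varepsilon$ can be found with $O(\log^n(1/\varepsilon))$ evaluations.*

In our main theorem, the exponent depends on the block size alone.

**Theorem 4.4.** *Let $F$ be a $J$-contraction with $p$ blocks of order at most $w$, each carrying the ∞-norm. Assume that the rational matrix $J$ is given and that $F$ can be evaluated to any prescribed accuracy. Let $R=\max\{1,\|F(0)\|_\infty\}$, let $\varepsilon\le1$ be a power of two, and put $\Lambda=\log_2(2\Gamma R/\varepsilon)$.*

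*Then Method 3.1 returns $x$ with $\|x-x_*\|_\infty\le\varepsilon$ after at most*

$$(c\,p\,w\,\Lambda)^{2w}$$

*evaluations of $F$, where $c$ is an absolute constant. The lengths of the arguments and tolerances, and the number of other bit operations per evaluation, are bounded by a fixed polynomial in $w$, $\Lambda$ and the binary length of $J$.*

**Proof.** We use induction on $w$. In Parts 1–4 the iterate $x$ and the vector $r$ are fixed.

**Part 1: Deficits are monotone along the path.** Since $\pi_ir_i\le\sigma$, we have $h(\sigma)=0$ and $y(\sigma)=x$. Let $\tau'\le\tau$ and $k=h(\tau')-h(\tau)$. From (3.1),

$$(-k)_+\le J(-k)_+,\qquad k_+\le Jk_++(\tau-\tau')e.$$

Hence (2.3) gives

$$0\le h(\tau')-h(\tau)\le\Gamma(\tau-\tau')e. \tag{4.1}$$

We claim that the fixed point moves no faster than the faces of the box:

$$[y(\tau')-y(\tau)]\le h(\tau')-h(\tau). \tag{4.2}$$

Each $h_i$ is continuous and nonincreasing. We can therefore divide $[\tau',\tau]$ into at most $p+1$ intervals, on each of which every $h_i$ is either identically zero or positive in the interior. By the triangle inequality, it suffices to prove (4.2) when $[\tau',\tau]$ is one such interval. Put $u=[y(\tau')-y(\tau)]$.

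*Case 1: $h_i$ vanishes on the interval.* Both points have block $i$ equal to $x_i$, so $u_i=k_i=0$.

*Case 2: $h_i$ is positive in the interior.* By continuity, $h_i(t)=g_i(t)-t/\pi_i$ at both endpoints. Therefore

$$k_i=(Jk)_i+(\tau-\tau')/\pi_i\ge(Jk)_i.$$

The projection of a number onto an interval is the median of that number and the two endpoints. The median is nonexpansive in the ∞-norm, so (3.2) gives $u_i\le\max\{(Ju)_i,k_i\}$. It follows that $u_i-k_i\le\max\{(J(u-k))_i,0\}$.

Together the two cases give $(u-k)_+\le J(u-k)_+$. Now (2.3) proves (4.2).

For arbitrary $\tau'\le\tau$, we have $g(\tau')-g(\tau)=Jk$, while (4.2) gives $[F(y(\tau'))-F(y(\tau))]\le Jk$. Consequently, for every pin,

$$\delta_{ias}(\tau',y(\tau'))\ge\delta_{ias}(\tau,y(\tau))\qquad(\tau'\le\tau). \tag{4.3}$$

**Part 2: Deficits measure the decrease of the residual.** Write $y=y(\tau)$. We have $[F(y)-x]\le J[y-x]+r\le g$. So the least deficit in block $i$ satisfies

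$$\delta_i:=\min_{a,s}\delta_{ias}(\tau,y)=\pi_i\big(g_i-[F(y)-x]_i\big)\in[0,\pi_ig_i].$$

By (3.2), $[F(y)-y]_i=([F(y)-x]_i-h_i)_+$. By (3.1), $\pi_i(g_i-h_i)=\min\{\pi_ig_i,\tau\}$. Using $\delta_i\le\pi_ig_i$, we obtain

$$\pi_i[F(y)-y]_i=\big(\pi_i(g_i-h_i)-\delta_i\big)_+=\pi_i(g_i-h_i)-\min\{\delta_i,\tau\}.$$

Moreover, $\pi^T(g-h)=\sigma-e^Th$ by (2.2). Summing over the blocks gives

$$\psi(y(\tau))=\sigma-e^Th(\tau)-\sum_{i=1}^p\min\{\delta_i,\tau\}. \tag{4.4}$$

In particular, $e^Th(\tau)\le\sigma$. Each term $\pi_i[F(y)-y]_i$ is also at most $\tau$, so

$$\psi(y(\lambda))\le p\lambda=\sigma/2\le\sigma-\lambda. \tag{4.5}$$

**Part 3: Pins with small deficits are correct.** For any point $y$ and any $\tau\in[\lambda,\sigma]$,

$$\delta_{ias}(\tau,y)\le\lambda\quad\Longrightarrow\quad(\Pi_\tau F(y))_{ia}=x_{ia}+s\,h_i(\tau).$$

This is clear if $h_i=0$. If $h_i>0$, it follows from

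$$s(F_{ia}(y)-x_{ia})\ge g_i-\lambda/\pi_i\ge g_i-\tau/\pi_i=h_i.$$

Since (3.2) and (3.4) have unique solutions, we conclude that

$$y^S(\tau)=y(\tau) \tag{4.6}$$

in either of two situations: all pins of $S$ have deficit at most $\lambda$ at $y(\tau)$, or $\Delta^S(\tau)\le\lambda$.

We also need a bound on the variation of $\Delta^S$. For two levels, (3.4) gives

$$[y^S(\tau')-y^S(\tau)]\le J[y^S(\tau')-y^S(\tau)]+|h(\tau')-h(\tau)|.$$

By (2.3) and (4.1), $y^S$ is Lipschitz with constant $\Gamma^2$. Then (2.2) and (3.3) give

$$|\Delta^S(\tau')-\Delta^S(\tau)|\le2\Gamma^4|\tau'-\tau|. \tag{4.7}$$

**Part 4: One outer iteration.** Suppose that Step 1 does not stop, and put $\theta=\Gamma^2\eta$. Since $\lambda>\varepsilon/(2\Gamma)$, we have $\theta\le\lambda/64$.

By induction, a trial at $\tau$ gives $\|\tilde y-y^S(\tau)\|_\infty\le\eta$. By (2.2), a deficit computed from a point within $\eta$ of $y$ differs from the exact deficit at $y$ by at most $\pi_i(\|J\|_\infty+1)\eta\le\theta$.

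We show that, whenever Step 2 begins,

$$\|\tilde y-y(\tau_0)\|_\infty\le\eta. \tag{4.8}$$

This holds at first because $y(\sigma)=x$. Assume (4.8), and suppose that the method reaches Step 4. The pins of $S$ then have deficits at most $\lambda/4+\theta$ at $y(\tau_0)$. By (4.6), $\Delta^S(\tau_0)\le\lambda/4+\theta$.

Throughout the bisection, $\Delta^S$ is therefore at least $3\lambda/4-\theta$ at the left endpoint and at most $\lambda/2+\theta$ at the right endpoint. These values differ by more than $\lambda/8$. By (4.7), the interval cannot become shorter than $\lambda/(16\Gamma^4)$. Its initial length is less than $2p\lambda$, so the bisection stops within $1+\log_2(32p\Gamma^4)$ trials.

At the level $\tau$ where it stops,

$$\lambda/2-\theta\le\Delta^S(\tau)\le3\lambda/4+\theta\le\lambda.$$

Hence $y^S(\tau)=y(\tau)$ by (4.6), and (4.8) holds again.

In addition, some pin of $S$ has deficit at least $\lambda/2-\theta$ at $y(\tau)$. The level $\tau_0$ only decreases. By (4.3), the computed deficit of this pin in every later Step 2 is at least $\lambda/2-2\theta>\lambda/4$. So this pin never again belongs to a selection that reaches Step 3. There are $2pw$ pins, and thus Step 4 is executed at most $2pw$ times before $x$ is updated.

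It remains to estimate the progress made by the update.

*Case 1: The update occurs in Step 2.* Some block has $\delta_i\ge\lambda/4-\theta$ at $y(\tau_0)$. Then (4.4) gives $\psi(y(\tau_0))\le\sigma-\lambda/4+\theta$.

*Case 2: The update occurs in Step 3.* Then $\Delta^S(\lambda)\le\lambda$, so $y^S(\lambda)=y(\lambda)$, and (4.5) applies.

In both cases the new iterate is within $\eta$ of a point whose weighted residual is at most $\sigma-\lambda/4+\theta$. By Lemma 2.2 and Step 1, the next value $\sigma'$ satisfies

$$\sigma'\le\sigma-\frac\lambda4+2\theta+3\Gamma\eta\le\sigma-\frac\lambda8=\Big(1-\frac1{16p}\Big)\sigma. \tag{4.9}$$

**Part 5: The total work.** Initially $\sigma\le2\Gamma R$. By (4.9), the method stops after $O(p\Lambda)$ outer iterations. At that point Lemma 2.2 gives $\|x-x_*\|_\infty\le\psi(x)\le\sigma\le\varepsilon$.

The same lemma gives $\|x_*\|_\infty\le\Gamma R$, and $\|x\|_\infty\le3\Gamma R$ for every iterate. Since $e^Th\le\sigma$, all the boxes lie in the ball of radius $5\Gamma R$. In a recursive call, $R$ is thus replaced by at most $5\Gamma R$, the tolerance becomes $\varepsilon/(256\Gamma^3)$, and $J$ is unchanged. The value of $\Lambda$ is therefore $O(w\Lambda)$ at every depth.

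Each call makes $O(pw\Lambda)$ outer iterations, each with $O(pw\Lambda)$ trials and direct evaluations. The depth is $w$, which gives the stated number of evaluations.

Finally, $x$, $\tilde y$ and $r$ consist of bounded multiples of the current $\eta$. Within one outer iteration, the levels arise from $\lambda$ and $\sigma$ by $O(pw\Lambda)$ halvings. The vector $h(\tau)$ is obtained from at most $p$ linear systems in these data and $J$. Values of $F$ can be requested with half the allowed error and then rounded. Thus all numbers have polynomial length, and their lengths do not accumulate from one outer iteration to the next. □

**Remark 4.1.** With Euclidean block norms, a $J$-contraction is a contraction for the norm $(\sum_i\pi_i[x]_i^2/v_i)^{1/2}$, where $v=Ge$. This follows from the Cauchy–Schwarz inequality, and it brings that case under Theorem 4.2.

No such reduction exists for ∞-norm blocks of order two. Consider

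$$F(u,v)=\mu\big(\max\{u,v\},\max\{u,-v\}\big).$$

Its linear pieces include $\mu(v,u)$, $\mu(u,-v)$ and $\mu(u,u)$. Suppose that $F$ were nonexpansive in some inner product norm for values of $\mu$ tending to one. Normalize the matrices of these norms to have trace one, and pass to a limit. The two reflections force the limit to be $I/2$, and the third piece contradicts this.

We now return to the complementarity problem.

**Theorem 4.5.** *Let $A$ and $q$ be rational, and let $A$ be a block $H_+$-matrix for given polyhedral norms of width $w$. Let $\ell$ be the binary length of $A$, $q$ and $C$. Then the unique solution of LCP$(q,A)$ can be computed exactly with $\ell^{O(w)}$ bit operations.*

*In particular, the problem is solvable in polynomial time for every fixed block size in the 1-norm and in the ∞-norm, with any given rational block diagonal scaling.*

**Proof.** We use the polynomial solvability of linear programs and the usual bounds on the lengths of their solutions [19]. Note that $n_i\le w$.

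Each entry of $J=J_A$ is the largest value of at most $w2^w$ linear programs. So $J$ is computable and has polynomial length. By Cramer's rule, $\log\Gamma$ is polynomial in $\ell$.

Let $T$ be the map of Lemma 2.7, and let $F$ be its extension (2.5). The fixed point of $F$ is $Cz_*$, where $z_*$ solves (1.1). Also, $F(0)=CT(0)$ has polynomial length.

To evaluate $F_{ia}(\xi)$, split the infimum in (2.5) according to the cones (2.4). For each $K$ this gives the linear program

$$\min_{z,t}\Big\{-(C_iA_{ii}^Ks_i(z))_a+\sum_jJ_{ij}t_j:\quad s_i(z)\in\mathcal K_i^K,\quad\|\xi_j-C_jz_j\|_\infty\le t_j\ \text{ for all }j\Big\}.$$

The least of these at most $2^w$ values is $F_{ia}(\xi)$. By Theorem 4.4, we can compute $Cz_*$ within $2^{-k}$ in time $(\ell+k)^{O(w)}$. Applying a left inverse of $C$ loses only polynomially many bits.

Let $Z$ be the support of $z_*$. Since $A$ is a $P$-matrix, $(z_*)_Z=-A_{ZZ}^{-1}q_Z$. The positive entries of $z_*$ are therefore at least $2^{-\mathrm{poly}(\ell)}$. A polynomial value of $k$ suffices to identify $Z$, and one linear system then gives $z_*$ exactly. □

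The same argument applies to modulus-based iterations. Let $\Omega$ be a positive diagonal matrix and let $\gamma>0$. When $\sum_kE_k=I$, one step of the GRMSBMMAOR method of [23] is

$$T(x)=x-W\big((\Omega+A)x-(\Omega-A)|x|+\gamma q\big), \tag{4.10}$$

with $W=\omega\sum_kE_k\alpha_k(\alpha_k\Omega+D-\beta_kL_k)^{-1}$ in the notation of that paper. The methods of [2, 3, 22] have the same form.

**Theorem 4.6.** *Let the data in (4.10) be rational, with $W$ arbitrary, and let polyhedral norms of width $w$ be given. Put $U=I-W(\Omega+A)$, $V=W(\Omega-A)$ and*

$$J_{ij}=\max_\Sigma\|U_{ij}+V_{ij}\Sigma\|,$$

*where $\Sigma$ ranges over the diagonal matrices with diagonal entries $\pm1$. If $\rho(J)<1$, then LCP$(q,A)$ has a unique solution. It can be computed exactly with $\ell^{O(w)}$ bit operations, where $\ell$ is the length of all the data.*

**Proof.** We have $|x_j|-|x'_j|=\Theta(x_j-x'_j)$ for some convex combination $\Theta$ of the matrices $\Sigma$. Hence $T$ is a $J$-contraction.

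Since $U-V=I-2W\Omega$, the equation $W\Omega u=0$ implies $[u]\le J[u]$, and so $u=0$. Thus $W$ is nonsingular. As in [2], the formula $z=(|x|+x)/\gamma$ now gives a bijection between the fixed points of $T$ and the solutions of (1.1). This holds for every $q$, so $A$ is a $P$-matrix.

The function $T_i$ is a sum of functions of single blocks. The infimum (2.5) therefore splits into $p$ infima, each computed by one linear program per orthant of $R^{n_j}$. The rest is as in the proof of Theorem 4.5. □

Thus any given choice of splittings and parameters that makes (4.10) a block contraction, in polyhedral norms of bounded width, yields a polynomial algorithm. The parameters need not be close to optimal.

Theorem 4.4 requires no piecewise linearity, so it also applies to Shapley's zero-sum stochastic games [20]. Suppose that the states are pairs $(i,a)$ with $i\le p$ and $a\le w$. We call the component $i$ *exogenous* if it moves to $j$ with a probability $m_{ij}$ that depends neither on $a$ nor on the actions. The rewards and the next value of $a$ may depend on everything.

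**Corollary 4.7.** *Consider such a game with finitely many actions, rational data and discount factor $\nu<1$, of total binary length $\ell$. Its values can be computed within $2^{-k}$ with $(\ell+k)^{O(w)}$ bit operations.*

**Proof.** The vector of values is the fixed point of Shapley's operator [20]. Each component of this operator is the value of a matrix game and can be computed by linear programming. Replacing the argument $v$ by $v'$ changes every entry of the matrix game at $(i,a)$ by at most $\nu\sum_jm_{ij}\|v_j-v'_j\|_\infty$. The same bound then holds for its value. So Theorem 4.4 applies with $J=\nu(m_{ij})$ and $\Gamma=\lceil p/(1-\nu)\rceil$. □

Hansen et al. [11] obtained polynomial algorithms when the total number of states is fixed. For the approximation of discounted values, Corollary 4.7 requires only the controlled component to have a fixed number of values.

Our last result concerns the hypotheses of Theorem 4.5. Simple stochastic games [6] reduce to turn-based discounted games with two actions per state, and we know of no polynomial algorithm for them. The construction below is a variant of the known complementarity formulations of games; see [10].

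**Proposition 4.8.** *Solving a turn-based discounted game with two actions per state reduces in polynomial time to each of the following problems:*

*(i) LCP$(q,A)$ for a block $H_+$-matrix in the ∞-norm with two blocks of unrestricted order;*

*(ii) LCP$(q,A)$ whose diagonal blocks are $P$-matrices of order two and whose block Jacobi map is a contraction in the ∞-norm of $R^n$.*

**Proof.** Shift the rewards to make them nonnegative. Take two copies of the states, and let every move lead to the other copy.

At state $s$, the two actions have values $f_s^k(v)=b_s^k+\nu(m_s^k)^Tv$ for $k=1,2$, where $b_s^k\ge0$ and $m_s^k$ is a probability vector. Put $\kappa_s=1$ if the maximizer moves at $s$, and $\kappa_s=-1$ otherwise. Impose the complementarity conditions

$$0\le v_s\ \perp\ v_s-2\kappa_st_s-f_s^1(v)\ge0,\qquad 0\le t_s\ \perp\ t_s-\tfrac12\kappa_s\big(f_s^2(v)-f_s^1(v)\big)\ge0.$$

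They say that $v_s$ is the maximum or the minimum of $f_s^1(v)$ and $f_s^2(v)$, as appropriate. Hence $v$ is the vector of values.

Partition the unknowns either by copies or into the pairs $(v_s,t_s)$. In both partitions the diagonal blocks are unit upper triangular, and hence are $P$-matrices. On each linear piece of the block Jacobi map, every component is one of

$$0,\qquad f_s^1,\qquad f_s^2,\qquad \tfrac12\kappa_s(f_s^2-f_s^1).$$

The coefficients of each of these functions have absolute sum at most $\nu$. This gives $\rho(J_A)\le\nu$ for the first partition, and contraction factor $\nu$ for the second. □

**Remark 4.2.** By Proposition 4.8, a polynomial algorithm for simple stochastic games would follow if the bound on the block size were removed from Theorem 4.5. The same is true if the block comparison condition were weakened to contraction in the ∞-norm.

Our bounds are worst-case complexity results, and we make no claim of practical efficiency. They require the norms to be given, and they do not cover general non-polyhedral block norms. Table 1 compares them with earlier work.

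**Table 1.** Complexity bounds for complementarity problems and contractions.

| Class | Bound | Ref |
|---|---|---|
| Point $H_+$-matrices | $O(n^3)$ arithmetic operations | [17] |
| Euclidean contractions | Polynomial work | [12] |
| $\ell_p$-contractions, $p$ even | Polynomial time | [8] |
| ∞-norm contractions | Exponent grows with the total dimension | [21] |
| ∞-norm contractions | Polynomially many evaluations, no polynomial time bound | [5] |
| $J$-contractions, $J$ given, ∞-norm blocks of order at most $w$ | $(c\,p\,w\,\Lambda)^{2w}$ evaluations, polynomial overhead | Theorem 4.4 |
| Block $H_+$-matrices, given polyhedral norms of width $w$ | Exact solution in time $\ell^{O(w)}$ | Theorem 4.5 |

## References

[1] R. K. Ahuja and J. B. Orlin, *A fast and simple algorithm for the maximum flow problem*, Operations Research, 1989, 37, 748–759.

[2] Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications, 2010, 17, 917–933.

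[3] Z. Bai and L. Zhang, *Modulus-based synchronous multisplitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications, 2013, 20, 425–439.

[4] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 1970, 7, 263–268.

[5] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[6] A. Condon, *The complexity of stochastic games*, Information and Computation, 1992, 96, 203–224.

[7] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, San Diego, 1992.

[8] C. Daskalakis, G. Farina and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863, 2026.

[9] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

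[10] B. Gärtner and L. Rüst, *Simple stochastic games and P-matrix generalized linear complementarity problems*, Lecture Notes in Computer Science, 2005, 3623, 209–220.

[11] K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen and E. P. Tsigaridas, *Exact algorithms for solving stochastic games*, Proceedings of the 43rd ACM Symposium on Theory of Computing, 2011, 205–214.

[12] Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, Journal of Complexity, 1999, 15, 200–213.

[13] L. Levine and Y. Peres, *Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile*, Potential Analysis, 2009, 30, 1–27.

[14] Y. Li, X. Wang and C. Sun, *Convergence analysis of linear complementarity problems based on synchronous block multisplitting iteration methods*, Journal of Nanchang University, Natural Science, 2013, 37, 307–312.

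[15] E. J. McShane, *Extension of range of functions*, Bulletin of the American Mathematical Society, 1934, 40, 837–842.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Mathematical Programming Study, 1985, 25, 13–27.

[18] F. Robert, *Blocs-H-matrices et convergence des méthodes itératives classiques par blocs*, Linear Algebra and Its Applications, 1969, 2, 223–265.

[19] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[20] L. S. Shapley, *Stochastic games*, Proceedings of the National Academy of Sciences, 1953, 39, 1095–1100.

[21] S. Shellman and K. Sikorski, *A recursive algorithm for the infinity-norm fixed point problem*, Journal of Complexity, 2003, 19, 799–834.

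[22] L. Zhang and J. Li, *The weaker convergence of modulus-based synchronous multisplitting multi-parameters methods for linear complementarity problems*, Computers and Mathematics with Applications, 2014, 67, 1954–1959.

[23] L. Zhang, Y. Zhang and X. Zuo, *Global relaxed modulus-based synchronous block multisplitting multi-parameters methods for linear complementarity problems*, Journal of Applied Analysis and Computation, 2020, 10, 1267–1281.
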